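# Learning Stationary Graph Processes from Few Incomplete Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary model reduces the recovery of missing time-vertex data to Wiener interpolation, provided that the joint power spectral density (JPSD) can be learnt from incomplete data. We show that this is possible in polynomial time, from a number of realizations that depends on neither the graph size $N$ nor the time length $T$. We assume a known graph, $L$ independent realizations of a linear process with sub-Gaussian innovations, missing patterns independent of the signal values, and a JPSD lying between known bounds of ratio $\kappa$. No identifiability or incoherence condition is needed.

For arbitrary patterns, the expected Gaussian Kullback–Leibler loss on the observed entries, summed over all realizations, is $O(NT\log^4(\kappa L))$. Suppose that entries are observed independently with a known probability $\rho$. Then the logarithmic mean square error of the learnt interpolator exceeds that of the oracle by $O(\log^4(\kappa L)/(\rho L))$, on average over the entries and over test sampling rates in $[0,\rho]$. This rate is optimal up to the logarithmic factor when $L\ge\rho^{-2}$, $T\ge2$ and the graph eigenvalues are simple. In contrast, on a three-node graph, every method that works from the sample covariance of the available pairs still has a constant worst-case excess error when $L$ is a small multiple of $\kappa$.

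## I. Introduction

Sensor networks, transport systems and epidemiological records produce time series attached to the nodes of a graph, and these series usually have gaps. A standard remedy is to model the data as a stationary time-vertex process, estimate its JPSD, and fill the gaps with the resulting Wiener estimator. The spectrum must then be learnt from incomplete records. The basic question is how many such records an efficient algorithm needs in order to interpolate about as well as an oracle that knows the spectrum.

Güneyi, Yaldız, Canbolat and Vural [1] approach this question with graph ARMA models. They form the sample covariance of the available pairs of entries, extract a rough JPSD, and fit an ARMA spectrum to it through a convex relaxation. Their analysis concerns complete training realizations and the global minimizer of the unrelaxed nonconvex problem. It assumes a nondegenerate parameterization, and its interpolation bound treats norms of inverse covariance matrices as constants. The last restriction matters because interpolation is most useful for smooth signals, whose spectra span many orders of magnitude. Gaps make the strong spectral components leak into the estimates of the weak ones, and the Wiener weights depend on both.

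In this paper we give an algorithm whose cost, in both data and computation, is polylogarithmic in the dynamic range $\kappa$. It applies to every JPSD within known bounds of ratio $\kappa$, including graph ARMA spectra of any order. We assume independent sub-Gaussian linear realizations and missing patterns independent of their values. Our results are the following.

1. For arbitrary patterns, the total log-determinant risk on the observed entries is $O(NT\log^4(\kappa L))$. The bound degrades gradually if the process is only approximately stationary (Theorem 1).
2. Under random sampling at a known rate $\rho$, it suffices that $\rho L\gtrsim\epsilon^{-1}\log^4(\kappa L)$ to come within $\epsilon$ of the oracle. The error is logarithmic and is averaged over entries and over sampling rates up to $\rho$ (Theorem 2). Note that $\rho L$ is the mean number of times that each time-vertex pair is seen.
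3. The rate $1/(\rho L)$ cannot be improved when $L\ge\rho^{-2}$, $T\ge2$ and the graph eigenvalues are simple (Theorem 3).
4. On a three-node graph, no processing of the available-pairs covariance achieves such a result. That statistic remains insufficient when $L$ is a small multiple of $\kappa$ (Theorem 4).

The likelihood of incomplete data is nonconvex, but its expected gradient always points toward the true spectrum. Our main observation is that this property survives when the gradient is clipped separately at each frequency, however inaccurate the current spectrum is. A single realization can therefore move all $NT$ spectral values at once.

Section II reviews earlier work and Section III sets up the model. Section IV describes the algorithm, Section V states its guarantees, and Section VI gives the lower bounds. Section VII concludes, and the proofs follow in the appendices.

## II. Related Work

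Stationarity on graphs was developed in [2], [3], extended to time-vertex signals in [4], and combined with ARMA recursions in [5], [1]. Chepuri and Leus [6] give rank conditions under which a spectrum can be recovered from a subset of the nodes. Finite-sample bounds are known for covariance estimation with missing entries [7] and for subsampled Toeplitz matrices [8]. These bounds are relative to the largest eigenvalue, so converting them into relative accuracy at all scales costs a power of $\kappa$.

Stationary covariances form a linear covariance model. For such models, likelihood iterations are asymptotically efficient [9], and the likelihood is well behaved when there are many complete samples relative to the dimension [10]. The general guarantees for EM in [11] require a good initialization. Our setting has far fewer samples than dimensions and no initialization.

The same likelihood appears in sparse Bayesian learning with multiple measurement vectors [12]. The support recovery results of [13], [14] use restricted isometry conditions or random measurement matrices, and the bound of [14] grows with the squared ratio of the nonzero variances. Haghighatshoar and Caire [15] show that the group lasso is a plug-in Wiener estimator, whose accuracy rests on its implicit covariance estimate. We know of no earlier polynomial-time method with a guarantee like Theorem 1 for an arbitrary basis and arbitrary patterns.

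Several of our tools are established. The algorithm is a mirror descent [16]. Nonconvex problems whose gradients point toward the solution are studied in [17], [18], and the unclipped form of this property for linear covariance models is a standard calculation. Adding a logarithmic barrier to a second-order regularizer comes from online portfolio selection [19]. Repeated whitening and clipping gives a logarithmic dependence on the condition number in private estimation from complete samples [20]. We also use Csiszár's projection inequality [21] and the argument behind the area theorem of coding theory [22]. The new ingredients are Lemmas 1 and 2.

## III. Brief Overview of Stationary Processes and Interpolation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Quotients of vectors are entrywise, and scalar functions act on symmetric matrices through their eigenvalues. For an index set $S$, $x_S$ is a subvector and $A_S$ is a principal submatrix. Throughout, $\kappa\ge2$ and

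$$n=NT,\qquad \ell=2+\log(\kappa L),\qquad \varphi(u)=u-\log(1+u).$$

### A. Stationary Time-Vertex Processes

Let $L_{\mathcal G}$ be the Laplacian of an undirected graph with $N$ nodes. Let $U\in\mathbb R^{n\times n}$ be the Kronecker product of the real Fourier basis of length $T$ and an orthonormal eigenbasis of $L_{\mathcal G}$. A real zero-mean process $x\in\mathbb R^n$ is jointly stationary [4] if its covariance is

$$\Sigma(h)=U\,\mathrm{diag}(h)\,U^\top .$$

The vector $h$ lists the JPSD values $h(\lambda,\omega)=h(\lambda,-\omega)$. After scaling, we take it to lie in the convex polytope $\mathcal H$ of JPSD vectors with entries in $[1/\kappa,1]$.

### B. Graph ARMA Processes

A graph ARMA process [5], [1] satisfies

$$x_t+\sum_{p=1}^Pa_p(L_{\mathcal G})x_{t-p}=\sum_{q=0}^Qb_q(L_{\mathcal G})w_{t-q},\tag{1}$$

where $a_p,b_q$ are polynomials and $w_t$ is white noise. Its spectrum is

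$$h(\lambda,\omega)=\frac{|\sum_qb_q(\lambda)e^{-\mathrm i\omega q}|^2}{|1+\sum_pa_p(\lambda)e^{-\mathrm i\omega p}|^2}.$$

With periodic time, the process is jointly stationary. The nonperiodic recursion is treated in Corollary 1.

### C. Error Measures

For positive definite $m\times m$ matrices, let

$$D(A\|B)=\mathrm{tr}(B^{-1}A)-\log\det(B^{-1}A)-m .$$

This is twice the Kullback–Leibler divergence between the corresponding centered Gaussian laws. A *pattern* $S\subseteq\{1,\dots,n\}$ is a set of observed entries. Put $D_S(h,g)=D(\Sigma_S(h)\|\Sigma_S(g))$, which is the Bregman divergence of the convex function $-\log\det\Sigma_S(\cdot)$. For the complete pattern it equals $D_0(h,g)=\sum_i\varphi(h_i/g_i-1)$.

To measure interpolation, partition the entries into blocks $I_1,I_2,\dots$, such as single entries or whole time instants. Let $S_p$ contain each block independently with probability $p$. A linear interpolator estimates $x_I$ from $x_S$, and we denote its error covariance on a new realization by $E(I|S)$. The Wiener interpolator of a spectrum $g$ is $\Sigma_{I,S}(g)\Sigma_S(g)^{-1}x_S$. Define

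$$\mathcal E(p)=\frac1n\sum_b\mathbb E\log\det E(I_b\,|\,S_p\setminus I_b),$$

where the expectation is over $S_p$ and the training procedure. For single entries, this is the mean logarithm of the mean square error at a missing entry.

Let $\mathcal E^0(p)\le\mathcal E(p)$ be the same quantity for the oracle, which uses the true covariance. We study the mean gap between the two error curves,

$$\mathcal A=\frac1\rho\int_0^\rho\big(\mathcal E(p)-\mathcal E^0(p)\big)\,dp.\tag{2}$$

## IV. Proposed Method for Learning the Spectrum

### A. The Clipped Score

Fix a trial spectrum $g\in[1/\kappa,1]^n$ and a pattern $S$ of size $m$. Let $u_{i,S}$ be the $i$-th column of $U$ restricted to $S$, and define

$$v_i=\sqrt{g_i}\,\Sigma_S(g)^{-1/2}u_{i,S},\qquad \pi_i=\|v_i\|^2,\qquad \mathcal V_S(\delta)=\sum_i\delta_iv_iv_i^\top .$$

Since $\sum_iv_iv_i^\top=I$, we have $\pi_i\le1$, $\sum_i\pi_i=m$ and $\|\mathcal V_S(\delta)\|\le\|\delta\|_\infty$. Moreover,

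$$D_S(g',g)=\mathrm{tr}\,\varphi(\mathcal V_S(\delta))\quad\text{for }\delta=g'/g-\mathbf 1.\tag{3}$$

Given an observation $y=x_S$, put $\tilde y=\Sigma_S(g)^{-1/2}y$. The *clipped score* is

$$s_i=\min\{(v_i^\top\tilde y)^2,\ M\pi_i\}-\pi_i .\tag{4}$$

Here $\sqrt{g_i}\,v_i^\top\tilde y$ is the $i$-th Fourier coefficient of the Wiener-interpolated signal. Thus $s_i$ compares the power of that coefficient with the power that $g$ predicts for it. Without clipping, $s_i$ is $2g_i$ times the derivative of the Gaussian log-likelihood in $g_i$.

### B. Update of the Spectrum

For a sufficiently large constant $C_0$, set

$$M=C_0\ell,\qquad \alpha=200M,\qquad \gamma=\frac{L}{8\ell^2},\qquad \theta=\frac{2\ell}{L},\qquad \nu=\theta\alpha .\tag{5}$$

If $L<10\ell$, we return the flat spectrum $\mathbf 1$. We may take $L$ even, by appending an empty pattern in case (a) below or dropping a realization in case (b). Let $J=L/2$.

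A *pass* works with a list of $K\ge L$ patterns and reads the observations of $J$ of them. Let $\mathcal R_j$ index the patterns that are unread before step $j$, and define

$$\Psi_j(g',g)=\frac\gamma K\sum_{k\in\mathcal R_j}D_{S_k}(g',g)+\alpha D_0(g',g).$$

Starting from $g^1=\mathbf 1$, step $j$ reads one observation, computes its clipped score $s$ at $g^j$, and sets

$$g^{j+1}=\arg\min_{g\in\mathcal H}\ \Psi_j(g,g^j)-\langle s+\nu\mathbf 1,\ g/g^j\rangle .\tag{6}$$

This is a convex program. The term $\nu\mathbf 1$ pushes the spectrum slightly upward, which protects against underestimating frequencies that the data barely see.

**Algorithm 1.**

*(a) Fixed patterns $S_1,\dots,S_L$.*

1. Make a pass with $K=L$, reading the first half of a uniformly random ordering.
2. Make a second pass, again from $\mathbf 1$, with the reversed ordering.
3. Let $g^{(l)}$ be the output of the pass that did not read realization $l$. Return $\hat h\in\arg\min_{g\in\mathcal H}\sum_lD_{S_l}(g,g^{(l)})$.

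*(b) Patterns drawn independently from a distribution $\mu$ that can be sampled.*

1. Form a list of length $K=\lceil C_0nL^2\ell\rceil$ from the first $J$ observed patterns and $K-J$ simulated ones.
2. Make one pass, reading the $J$ observations in order. Return $\hat h=g^{J+1}$.

### C. Complexity Analysis of the Algorithm

At most $L+1$ convex programs in at most $n$ variables are solved. Each objective and its gradient can be evaluated in $O(Kn^3)$ arithmetic operations. Appendix D shows that an accuracy inverse polynomial in $n$, $L$ and $\kappa$ is enough. The ellipsoid method [23] therefore gives a total cost polynomial in $n$, $L$ and $\log\kappa$.

## V. Sample Complexity Analysis

**Assumption 1.** The realizations are independent of each other and of the patterns. Each is a fixed linear image, with covariance $\Gamma$, of a vector $w$ of independent variables with zero mean, unit variance and sub-Gaussian norm at most $\psi$.

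**Assumption 2.** There are $h\in\mathcal H$ and $0\le\beta\le1/4$ such that every pattern $S$ that can occur satisfies

$$(1-\beta)\Sigma_S(h)\preceq\Gamma_S\preceq(1+\beta)\Sigma_S(h).$$

Exact stationarity is the case $\beta=0$, and the algorithm does not need to know $\beta$. The constants $C_0$, $C$ and $c$ depend only on $\psi$.

For a trial spectrum $g$, write

$$z=h/g-\mathbf 1,\qquad R=I+\mathcal V_S(z),\qquad B_S=\|R^{1/2}-I\|_F^2 .$$

Thus $z$ is the direction toward the truth, and $B_S$ measures the misfit visible on $S$.

**Lemma 1.** *Under Assumptions 1 and 2, for every $g\in[1/\kappa,1]^n$ and every pattern of size $m$ that can occur,*

$$\mathbb E\langle s,z\rangle\ \ge\ \tfrac12B_S-\beta^2m-n/L .$$

The proof is in Appendix B. The individual terms $z_i\,\mathbb Es_i$ have both signs, and clipping may remove almost all of the largest positive ones. The lemma says that what remains still outweighs the negative terms. The next lemma bounds the cost of the randomness in a step.

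**Lemma 2.** *Under Assumptions 1 and 2, fix $g\in\mathcal H$ and a set $\mathcal R_j$ of size at least $K/2$. Let $s$ be the score of a new observation whose pattern is uniform on $\mathcal R_j$. Let $\bar B_j$ and $\bar m_j$ be the averages of $B_{S_k}$ and $|S_k|$ over $\mathcal R_j$. If $L\ge10\ell$, then*

$$\mathbb E\sup_{g'\in\mathcal H}\Big[\langle s+\nu\mathbf 1,\ g'/g-\mathbf 1\rangle-\Psi_j(g',g)\Big]\le\tfrac14\bar B_j+\beta^2\bar m_j+\frac{Cn}{\gamma}+\frac{4\nu^2n}{\alpha}.$$

The proof is in Appendix C. The noise caused by the misfit uses at most half of the gain in Lemma 1. This leads to the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\bar m$ be the mean number of observed entries per realization. Algorithm 1 uses a number of arithmetic operations polynomial in $N,T,L,\log\kappa$, and its output satisfies the following.*

*(a) For arbitrary fixed patterns,*

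$$\frac1L\sum_{l=1}^L\mathbb E\,D\big(\Gamma_{S_l}\|\Sigma_{S_l}(\hat h)\big)\le C\Big(\frac{NT\,\ell^4}{L}+\ell\beta^2\bar m\Big).\tag{7}$$

*(b) If the patterns are drawn independently from a distribution $\mu$ that can be sampled, the same bound holds for $\mathbb E\,D(\Gamma_S\|\Sigma_S(\hat h))$, where $S\sim\mu$ is a new pattern.*

The proof is in Appendix D. For $\beta=0$, the loss per observed entry is small once the total number of observed entries is well above $NT\ell^4$. Some nodes may be missing from every realization. In that case $h$ need not be identifiable, and the theorem controls the covariance on the patterns that occur. We next turn this into a statement about missing entries.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let each block be observed independently with a known probability $\rho$. The Wiener interpolator of the output of Algorithm 1(b) satisfies*

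$$\mathcal A\le\epsilon_L:=C\Big(\frac{\ell^4}{\rho L}+\ell\beta^2\Big).\tag{8}$$

*Moreover, let $0<\tau\le1$. Suppose that a new realization, observed at rate $\rho$, is thinned to a rate drawn uniformly from $[(1-\tau)\rho,\rho]$ and then interpolated. Its mean logarithmic error is at most $\mathcal E^0((1-\tau)\rho)+\epsilon_L/\tau$.*

The proof is in Appendix E. The bound involves neither $N$, $T$ nor the graph. Its second form compares the learnt interpolator with an oracle that receives slightly fewer samples.

In applications, realizations are often cut from one long record [1]. The following consequence covers this case and removes the periodicity in time.

**Corollary 1.** *Let $x_t$ be a stationary Gaussian solution of (1), with $1/\kappa\le h(\lambda,\omega)\le1$ for all graph eigenvalues $\lambda$ and all real $\omega$. Let $c_\lambda(u)$ be the Fourier coefficients of $h(\lambda,\cdot)$, and suppose that*

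$$\sum_{|u|>T}|c_\lambda(u)|\le\frac1{4\kappa L^2\sqrt{NT}}\quad\text{for every }\lambda.\tag{9}$$

*Observe each entry of one record of length $2LT$ independently with a known probability $\rho$. Then one can compute in polynomial time an interpolator for independent windows of length $T$ with $\mathcal A\le C\ell^4/(\rho L)$.*

For a fixed filter that is stable on a closed interval containing the graph eigenvalues, $c_\lambda(u)$ decays geometrically. Condition (9) then holds once $T$ exceeds a filter-dependent multiple of $\log(\kappa NL)$.

Lemma 1 also gives a much cheaper method with a slower rate.

**Proposition 1.** *Let Assumptions 1 and 2 hold with $\beta=0$, and let $0<\eta\le1/(2M)$. Start from $g^1=\mathbf 1$ and process realizations with arbitrary fixed patterns in order. Let $g_i^{l+1}$ be the point of $[1/\kappa,1]$ nearest to $g_i^l/(1-\eta s_i)$. Then*

$$\sum_{l=1}^L\mathbb E\,D_{S_l}(h,g^l)\le C\big(n\ell^2/\eta+\eta\,\ell^3L\bar m\big).$$

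The proof is in Appendix D. Each step costs $O(n^3)$ operations. If $\bar m=\rho n$ and $\rho L\ge C\ell$, the choice $\eta=(\ell\rho L)^{-1/2}$ gives a loss of $O(\ell^{5/2}/\sqrt{\rho L})$ per observed entry.

## VI. Lower Bounds

In this section the process is Gaussian and exactly stationary, and single entries are observed independently with probability $\rho$. All constants are absolute.

**Theorem 3.** *Let the graph have simple Laplacian eigenvalues and let $T\ge2$. Every method that learns linear interpolators from $L$ incomplete realizations has*

$$\sup_{h\in\mathcal H}\mathcal A\ge c\min\Big\{\rho,\ \frac1{\rho L}\Big\}.$$

*Every estimator $\hat h$ with positive entries has $\sup_{h\in\mathcal H}\mathbb E\,D_{S_\rho}(h,\hat h)\ge c\,NT\min\{\rho^2,1/L\}$.*

The proof is in Appendix F. For $L\ge\rho^{-2}$, Theorems 1(b) and 2 are therefore optimal on each such graph, up to the factor $\ell^4$.

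We now consider methods that see the data only through the patterns and the sample covariance of the available pairs. With fixed hyperparameters, the method of [1] is of this kind, whether its fitting problem is relaxed or solved exactly.

**Theorem 4.** *Let the graph be the path on three nodes with its combinatorial Laplacian, and let $T=1$ and $\rho=1/2$. There are constants $c,L_0>0$ such that every method of this kind has $\sup_{h\in\mathcal H}\mathcal A\ge c$ whenever $L_0\le L\le c\kappa$.*

The proof is in Appendix G. On this graph every positive spectrum has the form $b_0(\lambda)^2$ with $b_0$ quadratic, so the example is a graph ARMA process with three parameters. Algorithm 1 reaches any fixed accuracy on it with $L=O(\log^4\kappa)$.

## VII. Conclusion

Under the stated assumptions, a number of observations per time-vertex pair that is polylogarithmic in $\kappa$ and $1/\rho$ suffices to learn a nearly optimal interpolator in polynomial time. This cannot be achieved in general after the data are reduced to their pairwise sample covariance.

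Our bounds do not improve with a small ARMA order, and the interpolation guarantee is an average over sampling rates. We have not optimized the constants or the power of the logarithm, and we report no experiments. It remains open whether an efficient algorithm can replace $NT$ in (7) by the number of ARMA parameters while keeping the polylogarithmic dependence on $\kappa$.

## Appendix A: Auxiliary Inequalities

*Duality.* If $X\succ-I$ and $Y$ are symmetric and $\|Y\|\le1/2$, then

$$\mathrm{tr}(XY)\le\mathrm{tr}\,\varphi(X)+\|Y\|_F^2 .\tag{10}$$

Indeed, $D(I+X\,\|\,(I-Y)^{-1})\ge0$ rearranges to $\mathrm{tr}(XY)\le\mathrm{tr}\,\varphi(X)+\mathrm{tr}\,\varphi(-Y)$, and $\varphi(u)\le u^2$ for $|u|\le1/2$.

*Comparison of losses.* For $u>0$ we have $\varphi(u-1)\le(u-1)^2(\frac12+\log_+\frac1u)$. This is elementary for $u\ge1$ and follows from the power series in $1-u$ otherwise. Also, $\varphi(u^2-1)=(u-1)^2+2\varphi(u-1)$. The eigenvalues of $R$ lie in $[1/\kappa,\kappa]$, and marginalization decreases the divergence. Hence

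$$D_S(h,g)\le\ell B_S,\qquad D_S(h,g)\le D_0(h,g)\le n\kappa,\qquad D_0(h,\mathbf 1)\le n\ell .\tag{11}$$

*Model mismatch.* Let $R_*$ be the covariance of $\tilde y$, so that $(1-\beta)R\preceq R_*\preceq(1+\beta)R$. Each ordered eigenvalue of $R_*$ equals $\chi r$, where $r$ is the corresponding eigenvalue of $R$ and $|\chi-1|\le\beta$. We have

$$|\sqrt{\chi r}-1|\le\sqrt\chi\,|\sqrt r-1|+\beta,\qquad \varphi(\chi r-1)=\varphi(r-1)+(\chi-1)(r-1)+\varphi(\chi-1).$$

Together with the scalar case of (10), this gives

$$\|R_*^{1/2}-I\|_F^2\le3B_S+2\beta^2m,\qquad D(\Gamma_S\|\Sigma_S(g))\le2D_S(h,g)+2\beta^2m.\tag{12}$$

*Quadratic forms.* The Hanson–Wright inequality [24] implies that, for symmetric $Q$ and $u>0$,

$$\mathbb P\big(|w^\top Qw-\mathrm{tr}\,Q|>u\|Q\|_F\big)\le2e^{-cu}.\tag{13}$$

In particular, if $C_0$ is large, every unit-variance linear combination $X$ of the entries of $w$ satisfies

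$$\mathbb E(3X^2-M)_+\le Ce^{-cM}\le\varepsilon:=1/(\kappa L).\tag{14}$$

*Optimality.* Let $f$ be differentiable and convex, with Bregman divergence $D_f$. If $g$ minimizes $f$ over $\mathcal H$, then $\langle\nabla f(g),h-g\rangle\ge0$, so

$$f(h)\ge f(g)+D_f(h,g)\qquad(h\in\mathcal H).\tag{15}$$

## Appendix B: Proof of Lemma 1

Indices with $v_i=0$ contribute nothing. For the others, put $\sigma_i^2=v_i^\top R_*v_i$ and write $v_i^\top\tilde y=\sigma_iX_i$, where $X_i$ is as in (14). Define the deterministic set

$$\mathcal B=\{i:\ z_i>0,\ \sigma_i^2>3\pi_i\}.$$

There are three cases.

- If $z_i\le0$, clipping can only increase $z_is_i$, so $z_i\mathbb Es_i\ge z_i(\sigma_i^2-\pi_i)$.
- If $z_i>0$ and $i\notin\mathcal B$, clipping removes at most $\pi_i(3X_i^2-M)_+$, so $\mathbb Es_i\ge\sigma_i^2-\pi_i-\varepsilon$.
- If $i\in\mathcal B$, then $s_i\ge\pi_i\min\{3X_i^2,M\}-\pi_i$, so $\mathbb Es_i\ge2\pi_i-\varepsilon$.

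Let $Z_1=\sum_{i\notin\mathcal B}z_iv_iv_i^\top$ and $Z_2=\sum_{i\in\mathcal B}z_iv_iv_i^\top$. Since $z_i>-1$, we have $Z_1\succeq-I$. Also $Z_2\succeq0$ and $R=I+Z_1+Z_2$. Summing the three cases and using $z_i\le\kappa$ gives

$$\mathbb E\langle s,z\rangle\ge\mathrm{tr}\big(Z_1(R_*-I)\big)+2\,\mathrm{tr}Z_2-n/L.\tag{16}$$

Splitting $Z_1$ into its positive and negative parts shows that $\mathrm{tr}(Z_1R_*)\ge\mathrm{tr}((Z_1-\beta|Z_1|)R)$. We expand $R$ and use $Z_1-\beta|Z_1|\succeq-(1+\beta)I$ to obtain

$$\mathrm{tr}\big(Z_1(R_*-I)\big)\ge(1-\beta)\|Z_1\|_F^2-\beta\,\mathrm{tr}|Z_1|-(1+\beta)\,\mathrm{tr}Z_2 .$$

Now $\beta\,\mathrm{tr}|Z_1|\le\frac14\|Z_1\|_F^2+\beta^2m$ and $\beta\le\frac14$. Thus (16) yields

$$\mathbb E\langle s,z\rangle\ge\tfrac12\big(\|Z_1\|_F^2+\mathrm{tr}Z_2\big)-\beta^2m-n/L .$$

Finally, $R\succeq I+Z_1$ implies $\mathrm{tr}R^{1/2}\ge\mathrm{tr}(I+Z_1)^{1/2}$. Therefore

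$$B_S=\mathrm{tr}R+m-2\,\mathrm{tr}R^{1/2}\le\mathrm{tr}Z_2+\|(I+Z_1)^{1/2}-I\|_F^2\le\mathrm{tr}Z_2+\|Z_1\|_F^2 .\qquad\blacksquare$$

## Appendix C: Proof of Lemma 2

For a pattern $S$, let $F_S$ be the $n\times n$ matrix with entries $(v_i^\top v_{i'})^2$. Then

$$\delta^\top F_S\delta'=\mathrm{tr}\big(\mathcal V_S(\delta)\mathcal V_S(\delta')\big).$$

The entries of $F_S$ are nonnegative and its row sums are $\pi_i\le1$, so $0\preceq F_S\preceq I$. Put

$$H=\frac\gamma K\sum_{k\in\mathcal R_j}F_{S_k}+\alpha I .$$

This matrix does not depend on which pattern is drawn. Its row sums and its norm are at most $\gamma+\alpha$.

Let $S$ be the drawn pattern. We compare $\tilde y$ with the exactly whitened vector $\xi=R_*^{-1/2}\tilde y$. Define

$$\zeta_i=(v_i^\top\xi)^2-\pi_i,\qquad s_i^0=\min\{(v_i^\top\xi)^2,M\pi_i\}-\pi_i,\qquad q=H^{-1}\zeta .$$

Let $\bar q$ be $q$ with its entries truncated to $[-\frac14,\frac14]$. Put $q'=q-\bar q$ and $e=s-s^0+\nu\mathbf 1$. Then

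$$s+\nu\mathbf 1=H\bar q+e+\big(Hq'+s^0-\zeta\big).\tag{17}$$

Fix $g'\in\mathcal H$, and write $\delta=g'/g-\mathbf 1$ and $\Psi=\Psi_j(g',g)$. We bound the inner product of each term of (17) with $\delta$.

*First term.* Apply (10) with $X=\mathcal V_{S_k}(\delta)$ and $Y=2\mathcal V_{S_k}(\bar q)$, and also to the scalars $\delta_i$ and $2\bar q_i$. By (3),

$$\bar q^\top H\delta\le\tfrac12\Psi+2\bar q^\top H\bar q\le\tfrac12\Psi+4q^\top Hq+4(\gamma+\alpha)\|q'\|^2.\tag{18}$$

*Second term.* Since $\theta\le1/5$, we have $\|e\|_\infty\le M+\nu\le\alpha/4$. Applying (10) to the scalars $\delta_i$ and $2e_i/\alpha$ gives $\langle e,\delta\rangle\le\frac12\Psi+2\|e\|^2/\alpha$. The map $u\mapsto\min\{u^2,M\pi_i\}$ is $2\sqrt M$-Lipschitz and $\sum_iv_iv_i^\top=I$. Hence $\|s-s^0\|^2\le4M\|\tilde y-\xi\|^2$, and

$$\langle e,\delta\rangle\le\tfrac12\Psi+\frac{16M}\alpha\|\tilde y-\xi\|^2+\frac{4\nu^2n}\alpha.\tag{19}$$

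*Third term.* Since $\|\delta\|_\infty\le\kappa$,

$$\langle Hq'+s^0-\zeta,\delta\rangle\le\kappa(\gamma+\alpha)\|q'\|_1+\kappa\|s^0-\zeta\|_1.\tag{20}$$

After adding (18)–(20) and subtracting $\Psi$, the bound no longer depends on $g'$. It remains to take its expectation.

Given $S$, we have $\xi=Vw$ with $VV^\top=I$. For a fixed vector $a$,

$$\langle a,\zeta\rangle=w^\top Qw-\mathrm{tr}\,Q,\qquad Q=V^\top\mathcal V_S(a)V,\qquad \|Q\|_F^2=a^\top F_Sa\le\|a\|^2 .$$

By (13), $\mathbb E[\zeta\zeta^\top|S]\preceq CF_S$. Because $|\mathcal R_j|\ge K/2$, we also have $\mathbb EF_S\preceq2H/\gamma$. Thus

$$\mathbb E\,q^\top Hq=\mathrm{tr}\big(H^{-1}\mathbb E\zeta\zeta^\top\big)\le Cn/\gamma .$$

Each row of $H^{-1}$ has norm at most $1/\alpha$, so (13) also gives $\mathbb P(|q_i|>u)\le2e^{-c\alpha u}$. Therefore $\mathbb E\|q'\|_1+\mathbb E\|q'\|^2\le Cne^{-c\alpha/4}$. By (14), $\mathbb E\|s^0-\zeta\|_1\le n\varepsilon$. For large $C_0$, all terms containing $q'$ or $s^0-\zeta$ together contribute at most $Cn/L\le Cn/\gamma$.

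Lastly, (12) gives $\mathbb E\|\tilde y-\xi\|^2\le3\bar B_j+2\beta^2\bar m_j$. Since $16M/\alpha=0.08$, the middle term of (19) contributes at most $\frac14\bar B_j+\beta^2\bar m_j$. $\blacksquare$

## Appendix D: Proofs of Theorem 1 and Proposition 1

By (12), it suffices to prove Theorem 1 with $D_S(h,\hat h)$ as the loss. If $L<10\ell$, then (11) gives $D_S(h,\mathbf 1)\le10n\ell^2/L$. Assume from now on that $L\ge10\ell$.

*Analysis of one pass.* Consider a fixed list of $K\ge L$ patterns with mean size $\bar m$, read in uniformly random order. Put $\Phi_j=\Psi_j(h,g^j)$. We have $\Psi_{j+1}\le\Psi_j$, and the objective in (6) has Bregman divergence $\Psi_j$. Hence (15) gives

$$\Phi_{j+1}\le\Phi_j-\langle s+\nu\mathbf 1,z\rangle+\Big[\langle s+\nu\mathbf 1,\ g^{j+1}/g^j-\mathbf 1\rangle-\Psi_j(g^{j+1},g^j)\Big],\tag{21}$$

where $z=h/g^j-\mathbf 1$. Given the past, the next pattern is uniform on $\mathcal R_j$ and its realization is new. Lemmas 1 and 2, together with $\bar m_j\le2\bar m$, yield

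$$\mathbb E[\Phi_{j+1}\,|\,\text{past}]\le\Phi_j-\tfrac14\bar B_j-\nu\sum_iz_i+4\beta^2\bar m+\frac{Cn}\gamma+\frac{4\nu^2n}\alpha .$$

By (11) and the identity $\theta\gamma=1/(4\ell)$,

$$\tfrac14\bar B_j\ge\theta\,\frac\gamma K\sum_{k\in\mathcal R_j}D_{S_k}(h,g^j).$$

Moreover, $\sum_iz_i=D_0(h,g^j)+\sum_i\log(h_i/g_i^j)\ge D_0(h,g^j)-n\ell$. Using (5), we conclude that

$$\mathbb E[\Phi_{j+1}\,|\,\text{past}]\le(1-\theta)\Phi_j+C\theta n\ell^2+4\beta^2\bar m .$$

Now $\Phi_1\le(\gamma+\alpha)n\ell$ and $(1-\theta)^J\le e^{-\ell}\le1/L$. Iterating gives $\mathbb E\Phi_{J+1}\le Cn\ell^2+4\beta^2\bar m/\theta$, and so

$$\frac{\mathbb E\,\Phi_{J+1}}\gamma\le C\Big(\frac{n\ell^4}L+\ell\beta^2\bar m\Big).\tag{22}$$

*Part (a).* Both passes use a uniformly random ordering, and their unread halves partition the list. By (22), the expectation of $L^{-1}\sum_lD_{S_l}(h,g^{(l)})$ satisfies the required bound. Apply (15) to the nonnegative function $f(g)=\sum_lD_{S_l}(g,g^{(l)})$. This gives

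$$\sum_lD_{S_l}(h,\hat h)\le\sum_lD_{S_l}(h,g^{(l)}),$$

which proves (a).

*Part (b).* The $K$ patterns are independent and identically distributed, and $\Psi_j$ treats the unread ones symmetrically. The pass therefore has the same law as a pass over a random list in uniformly random order. Thus (22) holds with $\bar m=\mathbb E|S|$. The unread patterns at the end are the $K-J$ simulated ones, and we must pass from them to $\mu$.

By (11), the function $f_g(S)=D_S(h,g)/(n+D_0(h,g))$ takes values in $[0,1]$. For every $S$,

$$|\partial D_S(h,g)/\partial g_i|=|v_i^\top(I-R)v_i|/g_i\le\kappa^2 .$$

Hence $f_g(S)$ is $2\kappa^2$-Lipschitz in $g$ for the maximum norm. Take a net of $\mathcal H$ with mesh $1/(8\kappa^2L)$ and at most $e^{Cn\ell}$ points. By Hoeffding's inequality and the choice of $K$, with probability at least $1-1/(\kappa L)$,

$$\mathbb E_Sf_g(S)\le\frac1{K-J}\sum_{k\in\mathcal R_{J+1}}f_g(S_k)+\frac1L\quad\text{for all }g\in\mathcal H.$$

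On this event,

$$\mathbb E_SD_S(h,\hat h)\le\frac{2\Phi_{J+1}}\gamma+\frac{n+\Phi_{J+1}/\alpha}L\le\frac{3\Phi_{J+1}}\gamma+\frac nL .$$

By (11), the complementary event contributes at most $n/L$ to the expectation. This proves (b).

*Inexact minimization.* The Hessians of all objectives are bounded on $\mathcal H$ by $\Lambda=\kappa^2(L+\alpha)$. Suppose that $g$ is optimal to within $\epsilon\le\Lambda n$. Comparing it with $g+u(h-g)$ for $u=\sqrt{\epsilon/(\Lambda n)}$ gives $\langle\nabla f(g),h-g\rangle\ge-2\sqrt{\Lambda n\epsilon}$. For $\epsilon=1/(4\Lambda nL^2)$, inequality (15) thus holds up to an error of $1/L$, which the bounds above absorb. $\blacksquare$

*Proof of Proposition 1.* The update minimizes $D_0(g,g^l)-\eta\langle s,g/g^l\rangle$ over the box $[1/\kappa,1]^n$. We have $|\eta s_i|\le1/2$ and $\|s\|^2\le M^2|S_l|$. Arguing as in (21) and applying (10) gives

$$D_0(h,g^{l+1})\le D_0(h,g^l)-\eta\langle s,z\rangle+\eta^2M^2|S_l| .$$

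Summing over $l$ and using Lemma 1 yields $\frac12\sum_l\mathbb EB_{S_l}\le n\ell/\eta+\eta M^2L\bar m+n$. The claim follows from (11). $\blacksquare$

## Appendix E: Proofs of Theorem 2 and Corollary 1

Let $G$ be any positive definite model covariance, and put $d(S)=D(\Gamma_S\|G_S)$. For a block $I$ disjoint from $S$, let $V$ be the conditional covariance of $x_I$ given $x_S$ in the Gaussian model $G$. Let $E$ be the true error covariance of the Wiener interpolator of $G$, and let $E^0$ be that of the oracle. The Schur complement formulas give

$$d(S\cup I)-d(S)=\mathrm{tr}(V^{-1}E)-|I|+\log\frac{\det V}{\det E^0}=D(E\|V)+\log\frac{\det E}{\det E^0}\ge\log\frac{\det E}{\det E^0}.$$

Since the blocks are sampled independently,

$$\frac{d}{dp}\,\mathbb E\,d(S_p)=\sum_b\mathbb E\big[d(S_p\cup I_b)-d(S_p\setminus I_b)\big].$$

We integrate over $[0,\rho]$, use $d(\emptyset)=0$, and average over the training data to obtain

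$$\rho n\,\mathcal A\le\mathbb E\,D(\Gamma_{S_\rho}\|G_{S_\rho}).\tag{23}$$

Taking $G=\Sigma(\hat h)$ and applying Theorem 1(b) with $\bar m=\rho n$ proves (8).

The integrand in (2) is nonnegative, so its mean over $[(1-\tau)\rho,\rho]$ is at most $\epsilon_L/\tau$. The second claim follows because $\mathcal E^0$ is nonincreasing. $\blacksquare$

*Proof of Corollary 1.* Put $\beta=1/(4L^2\sqrt{NT})$. Cut the record into $2L$ windows of length $T$ and keep every second one. Regard each kept window as a signal of length $2T$ whose second half is never observed.

At graph frequency $\lambda$, the periodic model of length $2T$ with spectrum $h$ has autocovariance $\sum_kc_\lambda(u+2kT)$. On the first $T$ instants, its covariance differs from the true one by a symmetric matrix whose absolute row sums are at most $\beta/\kappa$, by (9). Since $\Sigma(h)\succeq I/\kappa$, Assumption 2 holds. If the kept windows were independent, Theorem 1(b) and (23), applied to the $NT$ entries of a window, would give $\mathcal A\le C\ell^4/(\rho L)$.

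Distinct kept windows are more than $T$ instants apart. By (9), their joint covariance differs from its block-diagonal part by at most $\beta/\kappa$ in norm. The divergence $D$ between these two matrices is therefore at most $NTL\beta^2$. By Pinsker's inequality, the two Gaussian laws are within $1/L$ in total variation.

Every Wiener interpolator of a spectrum in $\mathcal H$ has mean square error at most $\kappa$, while the oracle has at least $1/\kappa$. The dependence between windows thus changes $\mathcal A$ by at most $2\log\kappa/L$. $\blacksquare$

## Appendix F: Proof of Theorem 3

The temporal frequencies form $\lfloor T/2\rfloor+1$ classes $\{\omega,-\omega\}$, which contain at least $T/5$ disjoint pairs of classes. Consider a graph eigenvalue and one such pair, with spectral projectors $P,P'$ in $\mathbb R^n$. Put

$$Q=\frac P{\mathrm{rank}\,P}-\frac{P'}{\mathrm{rank}\,P'} .$$

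Temporal projectors have constant diagonals, so $Q$ has zero diagonal. Also $\|Q\|\le1$ and $1\le\|Q\|_F^2\le2$. We obtain at least $n/5$ such matrices $Q^k$, with mutually orthogonal ranges.

For a small absolute constant $\eta\le1/3$, consider the covariances

$$\tfrac34(I+\Delta),\qquad \Delta=\sum_k\vartheta_kQ^k,\qquad|\vartheta_k|\le\eta .$$

Their spectra belong to $\mathcal H$. Give the $\vartheta_k$ independent prior densities $\eta^{-1}\cos^2(\pi\vartheta_k/(2\eta))$. Each off-diagonal entry is retained in a pattern with probability $\rho^2$. Hence the Fisher information matrix of the training data is at most $CL\rho^2I$.

We use the van Trees inequality [25]. If the information matrices of the data and of the prior are at most $aI$ and $a'I$, then every estimator $\hat f$ of a smooth scalar function $f(\vartheta)$ satisfies

$$\mathbb E(\hat f-f)^2\ge\frac{\|\mathbb E\nabla f\|^2}{a+a'} .$$

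Fix a test pattern $S$. The oracle weights for the entries outside $S$ are the columns of $W=(I+\Delta_S)^{-1}\Delta_{S,S^c}$, and $\|W\|\le2\eta$. The derivative

$$\partial_kW=(I+\Delta_S)^{-1}\big(Q^k_{S,S^c}-Q^k_SW\big)$$

differs from $Q^k_{S,S^c}$ by at most $C\eta\|Q^k_{S,:}\|_F$ in Frobenius norm, where $Q^k_{S,:}$ consists of the rows in $S$. Therefore

$$\|\mathbb E_\vartheta\,\partial_kW\|_F^2\ge\tfrac12\|Q^k_{S,S^c}\|_F^2-C\eta^2\|Q^k_{S,:}\|_F^2 .$$

For $S=S_p$, the right side has mean $(\frac12p(1-p)-C\eta^2p)\|Q^k\|_F^2$. This is at least $p/8$ when $p\le1/2$ and $\eta$ is small. Applying the van Trees inequality to each entry of $W$ shows that any learnt weights $\hat W$ satisfy

$$\mathbb E\|\hat W-W\|_F^2\ge\frac{c\,np}{L\rho^2+1}.$$

If a column of $\hat W$ is at distance $u$ from the corresponding column of $W$, its excess logarithmic error is at least $\log(1+u^2/2)$. Projecting that column onto the unit ball does not increase $u$ and ensures $u\le2$. The excess is thus at least a constant times the squared error of the projected column.

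Averaged over the prior, it follows that $\mathcal E(p)-\mathcal E^0(p)\ge cp/(L\rho^2+1)$ for $p\le1/2$. Integrating over $[0,\rho/2]$ proves the first claim. The second follows from (23). $\blacksquare$

## Appendix G: Proof of Theorem 4

The eigenvectors are $(1,1,1)/\sqrt3$, $(1,0,-1)/\sqrt2$ and $(1,-2,1)/\sqrt6$. Put $\epsilon=\kappa^{-1/2}$ and consider the spectra $h^a=(1,a\epsilon^2,\epsilon^2)$ for $a\in\{1,3\}$. The hypothesis $L\le c\kappa$ makes both $\epsilon$ and $\epsilon\sqrt L$ small.

*The two spectra require different interpolators.* Estimate $x_3$ by $w_1x_1+w_2x_2$. The mean square error divided by $\epsilon^2$ is

$$\frac{(1-w_1-w_2)^2}{3\epsilon^2}+\frac{a(1+w_1)^2}2+\frac{(1-w_1+2w_2)^2}6 .$$

Its minimum is at most $3$. As $\epsilon\to0$, its minimizer tends to $(\frac12,\frac12)$ for $a=1$ and to $(0,1)$ for $a=3$. For small $\epsilon$, the two minimizers are therefore more than $2/3$ apart. Since $\Sigma(h^a)\succeq\epsilon^2I$, weights at distance at least $1/3$ from the minimizer increase the error by a factor of at least $1+1/27$.

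*The sample covariance does not separate them.* Given the patterns, the available-pairs covariance is a function of $Y=\sum_l\bar y^l(\bar y^l)^\top$, where $\bar y^l$ is realization $l$ with its missing entries set to zero. Write $x^l=U\,\mathrm{diag}(h^a)^{1/2}\xi^l$ with standard Gaussian $\xi^l$. For a pattern $S$ that occurs $L_S$ times, write

$$\sum_{l:\,S_l=S}\xi^l(\xi^l)^\top=t_S\,\Omega_S,\qquad\mathrm{tr}\,\Omega_S=1 .$$

Then $t_S\sim\chi^2_{3L_S}$ is independent of $\Omega_S$.

Condition on the patterns, on all the $\Omega_S$, and on $t_{\{1,2,3\}}$. Their joint law does not depend on $a$. For $L\ge L_0$, with probability at least $0.9$ we have $t_{\{1,2,3\}}\le4L$ and, for all $S$, both $L_S\ge L/10$ and $(\Omega_S)_{11}\ge1/4$. We work on this event.

Let $t\in\mathbb R^6$ collect the $t_S$ with $|S|\in\{1,2\}$. Then $Y=\mathcal M_at+Y_a$, where $\|Y_1-Y_3\|=O(\epsilon L)$ and $\mathcal M_a$ is within $O(\epsilon)$ of the linear map

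$$t\mapsto\frac13\sum_St_S(\Omega_S)_{11}\mathbf 1_S\mathbf 1_S^\top .$$

Here $\mathbf 1_S\in\mathbb R^3$ is the indicator of $S$. The six matrices $\mathbf 1_S\mathbf 1_S^\top$ form a basis of the symmetric $3\times3$ matrices, so $\mathcal M_a$ has a bounded inverse.

Apply the inverse of the affine map for $a=1$, and then standardize the coordinates. The two conditional laws of $Y$ become those of

$$u\qquad\text{and}\qquad(I+O(\epsilon))\,u+O(\epsilon\sqrt L),$$

where $u$ has independent standardized chi-square entries and the error terms do not depend on $u$. By the local limit theorem, $u$ is within $0.01$ of $\mathcal N(0,I_6)$ in total variation when $L_0$ is large. For small $c$, the two conditional laws are thus within $0.1$ of each other. The two joint laws of $Y$ and the patterns are then within $0.2$.

Consequently, for one value of $a$, the learnt weights are at least $1/3$ away from the minimizer with probability at least $0.4$. The task of estimating $x_3$ from $(x_1,x_2)$ has weight $\frac1{3\rho}\int_0^\rho p^2dp=\frac1{36}$ in $\mathcal A$, and all other contributions are nonnegative. Hence $\mathcal A\ge\frac{0.4}{36}\log\frac{28}{27}$. $\blacksquare$
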